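# Message-Passing Graph Neural Networks with Generic Aggregation Converge on High-Dimensional Random Graphs, but Not to Their Continuous Counterparts

Claude

*Autonomous unpublished manuscript*

## Abstract

On a random graph with $n$ nodes and latent dimension $d$, a message-passing graph neural network (MPGNN) with max aggregation approaches its continuous counterpart at a rate of about $n^{-1/d}$. This says nothing once $d$ is comparable to $\log n$. We determine the limit in that regime, for latent distributions that are mixtures of product measures. The limit is given by an explicit variational recursion over finite groups of nodes. One theorem covers means, attention, order statistics, power means and maxima, at any fixed depth and order, with no bounded differences assumption. The limit can detect cycles: a four-layer max network separates two models on which all continuous MPGNNs agree. We also prove that networks built from means and maxima transfer between graph sizes uniformly over all latent dimensions. A special case of our theorem is a convergence law for all Lipschitz first-order statistics of random codes, with no exceptional rates.

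## 1. Introduction

Graph neural networks are often trained on graphs of one size and applied to graphs of another. The usual explanation goes through a limit. Nodes are modeled as independent points of a latent space, and a network on a large sample is compared with a continuous MPGNN (cMPGNN) that propagates functions on that space (Keriven et al., 2020; Ruiz et al., 2020; Maskey et al., 2022). Two large graphs give similar outputs because both are close to the same cMPGNN. Such continuous objects are also used to describe expressive power (Böker et al., 2023).

Cordonnier et al. (2024) extended this approach to generic aggregation functions. Up to logarithms, they obtain the rate $n^{-1/2}$ for means and attention, and the rate $n^{-1/d}$ for the maximum. Their experiments on the cube $[0,1]^d$ confirm the dependence on $d$, which is severe. With a million nodes, $n^{-1/d}$ is about $0.25$ for $d=10$ and $0.87$ for $d=100$. Even in moderate dimension, no realistic graph need bring a max network close to its cMPGNN.

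We therefore ask what such a network does compute, and whether it still transfers between sizes. The relevant regime is the one where $n^{-1/d}$ stays constant, that is, $n\approx e^{\lambda d}$.

For one layer at a typical node, this is a large deviation computation. Depth changes the problem. A vanishing fraction of the nodes have unusually close neighbors, or lie in unusual small subgraphs. These nodes receive unusual states, and the next max layer can broadcast those states to the whole graph. A limit theory must identify the exceptional structures that occur, count them, and determine what else is or is not attached to them.

**Contributions.** We give such a theory for latent positions whose coordinates are independent given a class label.

- Theorem 7 proves convergence when $(\log n)/d\to\lambda\in(0,\infty)$ and identifies the limit. It describes the graph-level output and the whole multiset of node outputs, including the exceptional nodes.
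- Means and maxima become the two ends of one formula. Power means of exponent proportional to $\log n$ interpolate between them (Proposition 4). Cordonnier et al. ask for a common treatment of these aggregations, and this provides one in growing dimension.
- Theorem 8 shows that passing from $n$ to $n^a$ nodes changes the graph-level output of a mean–max network by at most $C(1-1/a)+o(1)$, uniformly over all $d\ge1$.
- Theorem 10 shows that the new limit separates models that no cMPGNN separates.

Our results are asymptotic, and we do not give a rate for the $o(1)$ terms.

**Related work.** The closest work is Cordonnier et al. (2024), whose weighted random graphs and generic layers we use. Keriven and Viegas (2026) build on its bounded differences method. Adam-Day et al. (2024) prove convergence laws for languages of averaging networks, and Benedikt and Zhukovskii (2026) also allow maxima on Erdős–Rényi graphs. Goldbring et al. (2021) prove a continuous zero-one law for finite metric spaces. To our knowledge, none of these results covers exponentially many points in a space of growing dimension.

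In that regime, a single aggregation behaves like the random energy model of Derrida (1981); see Biroli and Mézard (2024) for kernel sums. For random codes, Barg and Forney (2002) determine the minimum distance, and Guruswami et al. (2022) determine which bounded configurations of codewords occur. These are statements with one block of existential quantifiers. A deep network can alternate maxima, minima and other aggregations arbitrarily.

Our proof adapts the closed sets and generic extensions of Shelah and Spencer (1988) and Spencer (1990). Baldwin and Shelah (1997) related these to the predimension construction of Hrushovski (1993). For $G(n,n^{-\alpha})$ with $0<\alpha<1$, the first-order convergence law holds for irrational $\alpha$ and fails for rational $\alpha$, where critical configurations exist. Here critical configurations exist for a whole interval of $\lambda$. We remove this obstruction using the convexity of relative entropy, which gives perturbation bounds independent of the size of a configuration. A matching argument then handles generic aggregations.

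**Outline.** Section 2 introduces the model and Section 3 the networks. Section 4 constructs the limit. Section 5 states the convergence theorem and its consequences. The remaining proofs are in the appendices.

## 2. Notations and Definitions

For vectors, $|\cdot|$ is the maximum norm. Multisets, also called lists, are written $\{\!\{\cdot\}\!\}$. We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}\in[0,1]$ for total variation distance and $d_H$ for Hausdorff distance. "With high probability" means with probability tending to one.

### 2.1 Random Graph Model

Fix a compact metric space $\Omega$, probability measures $\mu_1,\dots,\mu_K$ on $\Omega$, and positive weights $\pi_1,\dots,\pi_K$ with sum one. In the graph $G_{n,d}$, each node $i$ independently receives a class $c(i)\sim\pi$ and a latent position $X_i\sim\mu_{c(i)}^{\otimes d}$. The graph is complete, with weights and input features

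$$w_{ij}=w\Big(\frac1d\sum_{t=1}^d g(X_{it},X_{jt})\Big),\qquad z_i^{(0)}=w_0\Big(\frac1d\sum_{t=1}^d g_0(X_{it})\Big).$$

Here $g,g_0$ are continuous and vector-valued, $g$ is symmetric, and $w,w_0$ are Lipschitz. Examples include the cube $[0,1]^d$ with the Gaussian kernel $\exp(-\|x-y\|_2^2/d)$, and the Hamming cube. Classes can be made visible to the network by recording them in $\Omega$.

Unless stated otherwise, $n,d\to\infty$ with

$$\frac{\log n}{d}\longrightarrow\lambda\in(0,\infty).\tag{1}$$

### 2.2 Configurations and Extensions

A *configuration* is a finite set $S$, a class for each element, and a probability measure $\tau$ on $\Omega^S$. A set $S$ of nodes defines a configuration through its *type* $\tau_S$, the empirical distribution of the $d$ vectors $(X_{it})_{i\in S}$.

An *extension* of $\tau$ by a finite set $R$ is a configuration $\sigma$ on $S\sqcup R$ that restricts to $\tau$. Subscripts on $\sigma$ denote marginals, and $\mu_U=\bigotimes_{i\in U}\mu_{c(i)}$. For disjoint sets $U,T$, put

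$$I(U|T)=\mathrm{KL}(\sigma_{T\cup U}\,\|\,\sigma_T\otimes\mu_U),\qquad \delta(U|T)=\lambda|U|-I(U|T).$$

Informally, $e^{d\delta(U|T)}$ is the expected number of ways to complete a copy of $T$ to a copy of $T\cup U$. The chain rule and data processing give

$$\delta(U\cup U'|T)=\delta(U|T)+\delta(U'|T\cup U),\qquad \delta(U|T)\ge\delta(U|T')\ \text{ if } T\subset T'.\tag{2}$$

An extension is *admissible* if $\delta(U|S)\ge0$ for all $U\subset R$. For $y\in R$ and $u\in[0,1]$, the pair $(\sigma,y)$ has *level* $u$ if

$$I(U|S)\le\lambda\big(|U|-u\,\mathbf 1_{y\in U}\big)\qquad\text{for all }U\subset R.\tag{3}$$

It then has every smaller level, and $\sigma$ is admissible. Level $u$ will mean that at least about $n^u$ nodes can play the role of $y$.

The *dilution* of $\sigma$ by $\theta\in[0,1]$ is the extension $\theta\sigma+(1-\theta)\,\tau\otimes\mu_R$. It is within $1-\theta$ of $\sigma$ in total variation. By convexity, each $I(U|S)$ becomes at most $\theta$ times its former value.

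## 3. Message-Passing Graph Neural Networks

An MPGNN updates node states by

$$z_i^{(l+1)}=F^{(l+1)}\Big(z_i^{(l)},\{\!\{(z_j^{(l)},w_{ij}):j\ne i\}\!\}\Big).$$

The equivariant version returns the final states. The invariant version aggregates them once more.

**Definition 1 (Stable aggregation).** An aggregation $F$ is *stable* if there is $L$ such that, for every multiset size $N$,

$$\big|F(z,\{\!\{m_j\}\!\})-F(z',\{\!\{m'_j\}\!\})\big|\le L\max\Big(|z-z'|,\max_{j\le N}|m_j-m'_j|\Big),$$

and $|F|\le L$ when all inputs are zero.

This is the Lipschitz case of the stability assumption of Cordonnier et al., imposed also on the weights. All our inputs are bounded, so stability on bounded sets suffices after clipping. The following aggregations, applied coordinatewise, are stable.

**Example 1 (Mean).** $N^{-1}\sum_jm_j$. Composing means with Lipschitz maps gives convolution. It also gives degree normalization and attention when the coefficients are Lipschitz and bounded below by a positive constant.

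**Example 2 (Maximum).** $\max_jm_j$.

**Example 3 (Order statistic).** The $\lceil N^u\rceil$-th largest entry, for $0<u<1$.

**Example 4 (Power mean).** $(N^{-1}\sum_j|m_j|^p)^{1/p}$ with $p=\max(1,\beta\log N)$, for $\beta>0$.

The proof is naturally an induction over a larger class of networks.

**Definition 2 (Terms).** A *term* of arity $k\ge0$ is a vector-valued function of $k$ nodes $\bar x=(x_1,\dots,x_k)$, obtained by finitely many applications of these rules.

1. For continuous $g$ on $\Omega^k$, the average $d^{-1}\sum_tg(X_{x_1t},\dots,X_{x_kt})$ is a term.
2. Terms may be concatenated. Variables may be renamed, identified or added.
3. If $\chi,\psi$ are terms and $F$ is stable, then the following is a term:
$$\varphi(\bar x)=F\big(\chi(\bar x),\{\!\{\psi(\bar x,y):y\notin\bar x\}\!\}\big).\tag{4}$$

Rule 3 includes applying a Lipschitz map, since $F$ may ignore the multiset. Equivariant and invariant MPGNNs with stable aggregations are terms of arity one and zero. Terms also include networks that keep states on tuples of nodes. A *mean–max term* uses only Lipschitz maps, means and maxima in Rule 3.

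## 4. Limit Networks in Growing Dimension

### 4.1 Profiles and Limit Rules

In fixed dimension, a large list of messages is summarized by a probability distribution. Under (1), we instead record which messages are sent by at least $n^u$ nodes, for each $u$.

A *profile* is a family $Z=(Z_u)_{u\in[0,1]}$ of nonempty compact subsets of a Euclidean space that is nonincreasing, is continuous for $d_H$, and has a single point as $Z_1$. Put $\operatorname{dist}(Z,Z')=\sup_ud_H(Z_u,Z'_u)$. A list of length $N$ is *$\varepsilon$-close* to $Z$ if:

- **(C1)** every entry is within $\varepsilon$ of $Z_0$;
- **(C2)** for every $u$, at most $N^{u+\varepsilon}$ entries are farther than $\varepsilon$ from $Z_u$;
- **(C3)** for every $u$ and $z\in Z_u$, at least $N^{u-\varepsilon}$ entries are within $\varepsilon$ of $z$.

**Definition 3 (Limit rule).** An aggregation $F$ has *limit rule* $\mathcal F$ if, for every vector $z$, finite multiset $O$ and profiles $Z=(Z^1,\dots,Z^K)$,

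$$F(z,O\cup m^1\cup\dots\cup m^K)\longrightarrow\mathcal F(z,O,Z)$$

whenever the total length $N$ tends to infinity and each list $m^c$ has length $(\pi_c+o(1))N$ and is $o(1)$-close to $Z^c$.

The multiset $O$ holds finitely many exceptional messages. Some condition of this kind is necessary, because a stable aggregation may switch between the mean and the maximum according to the parity of $N$. With one class, such dependence on $N$ is the only obstruction, by part (ii) below.

**Proposition 4.** *Let $F$ be stable with constant $L$.*

*(i) A limit rule of $F$ is $L$-Lipschitz for the maximum of the distances in $z$, in the entries of $O$ and in the profiles. Adding a point of some $Z_0^c$ to $O$ does not change its value.*

*(ii) If $K=1$, every sequence of sizes tending to infinity has a subsequence along which $F$ has a limit rule.*

*(iii) For every $K$, Examples 1–4 have the following limit rules, where $Z_1^c=\{z^c\}$.*

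| Aggregation | Limit rule |
|---|---|
| Mean | $\sum_c\pi_cz^c$ |
| Maximum | $\max\big(O\cup\bigcup_cZ_0^c\big)$ |
| Order statistic | $\max\bigcup_cZ_u^c$ |
| Power mean | the largest of $e^{-1/\beta}\lvert m\rvert$ for $m\in O$, and $e^{-(1-u)/\beta}\lvert m\rvert$ for $m\in Z_u^c$, over all $u,c$ |

The proof is in Appendix A.

### 4.2 Definition of the Limit Network

From now on, every aggregation is assumed to have a limit rule along the sizes under consideration. A cMPGNN propagates a function of one latent position. Our limit propagates a function of a configuration.

**Definition 5 (Limit network).** For a term $\varphi$, a configuration $(S,\tau)$ and a tuple $\bar x$ in $S$, define $V_\varphi(\tau;\bar x)$ by induction. Under Rule 1, it is the $\tau$-expectation of $g$ at the coordinates $\bar x$. Under Rule 2, concatenate and substitute in the same way. For the term (4), set

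$$Z_u^c(\tau;\bar x)=\overline{\big\{V_\psi(\sigma;\bar x,y):\ \sigma\text{ extends }\tau,\ (\sigma,y)\text{ has level }u,\ c(y)=c\big\}},\tag{5}$$

$$V_\varphi(\tau;\bar x)=\mathcal F\Big(V_\chi(\tau;\bar x),\ \{\!\{V_\psi(\tau;\bar x,y):y\in S\setminus\bar x\}\!\},\ Z(\tau;\bar x)\Big).\tag{6}$$

We write $V^\lambda_\varphi$ when the parameter matters. The next proposition, proved in Appendix B, shows in particular that the recursion is well defined.

**Proposition 6.** *For every term $\psi$ there is $L_\psi$, independent of $\lambda$ and $S$, with these properties.*

*(i) $V_\psi$ is bounded by $L_\psi$, and is $L_\psi$-Lipschitz in $\tau$ for total variation.*

*(ii) If $\sigma$ is an admissible extension of $\tau$, then $V_\psi(\sigma;\bar x)=V_\psi(\tau;\bar x)$ for $\bar x$ in $S$.*

*(iii) If $\lambda\le\lambda'$, then $|V^\lambda_\psi-V^{\lambda'}_\psi|\le L_\psi(1-\lambda/\lambda')$.*

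*(iv) If $\psi$ has positive arity, the sets (5) form profiles. They are $L_\psi$-Lipschitz in $\tau$, and have a modulus of continuity in $u$ that depends only on $\psi$ and $\lambda$. For an integer $b\ge1$, restricting (5) to $|R|\le b+1$ changes them by at most $L_\psi/b$.*

## 5. Convergence on Large Random Graphs

### 5.1 The Main Result

**Theorem 7 (Convergence to the limit network).** *Assume (1).*

- ***Invariant case.*** *Every term $\varphi$ of arity zero converges in probability to $V_\varphi(\emptyset)$, its value on the empty configuration.*
- ***Equivariant case.*** *Let $\psi$ have arity one. For every $\varepsilon>0$ and class $c$, with high probability the list $\{\!\{\psi(i):c(i)=c\}\!\}$ is $\varepsilon$-close to the profile $Z^c(\emptyset)$ in (5). In particular, all but a vanishing fraction of class $c$ has output within $\varepsilon$ of $V_\psi(\mu_c)$, the value on the one-element configuration.*

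*Sketch of proof* (the full proof is in Appendix C). After quantization, $\Omega$ is finite. Call a set of nodes closed if none of its bounded extensions in the graph is significantly inadmissible. We show by induction that $\varphi(\bar x)\approx V_\varphi(\tau_S;\bar x)$ for all bounded closed sets $S$ simultaneously. Every new node lies in a bounded closed enlargement of $S$, and counting these enlargements gives (C1) and (C2). Conversely, a slightly diluted admissible extension has many copies, most of which are closed. This gives (C3). The errors from dilution do not depend on $|S|$, which allows the induction to continue. ∎

Concentration alone is elementary here. Resampling one latent coordinate of all the nodes changes a term by $O(1/d)$, so McDiarmid's inequality applies conditionally on the classes. The content of Theorem 7 is the existence and identification of the limit.

### 5.2 Transferability and Random Codes

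**Theorem 8 (Dimension-free transferability).** *For every mean–max term $\varphi$ of arity zero there is $C$ such that, for all $a\ge1$,*

$$\limsup_{n\to\infty}\ \sup_{d\ge1}\ \sup_{n\le n'\le n^a}\ \mathbb E\,\big|\varphi(G_{n,d})-\varphi(G_{n',d})\big|\le C\Big(1-\frac1a\Big).$$

The proof is in Appendix D. No relation between $n$ and $d$ is assumed. Multiplying the number of nodes by $n^{o(1)}$ thus has a vanishing effect in every dimension, even when both outputs stay far from the cMPGNN.

For $K=1$ and finite $\Omega$, the latent positions form a random code of length $d$ and rate $\lambda$.

**Corollary 9 (Convergence law for random codes).** *Consider a statistic built from joint types of codewords by Lipschitz maps and any finite alternation of maxima, minima and averages over codewords. At every rate $\lambda>0$ it converges in probability to a constant. This constant is a Lipschitz function of $\log\lambda$.*

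*Proof.* A maximum over all codewords is the maximum of the values at $y\notin\bar x$ and at $y=x_1,\dots,x_k$. Omitting $\bar x$ from an average changes it by $O(1/n)$. The statistic is therefore within $O(1/n)$ of a mean–max term. Apply Theorem 7 and Proposition 6(iii). ∎

### 5.3 The Limit Is Not a Continuous MPGNN

**The Hamming cube.** Take uniform points in $\{0,1\}^d$, and let $w_{ij}$ be the fraction of coordinates on which they agree. Let $\mathrm{kl}(q)$ be the relative entropy of $\mathrm{Ber}(q)$ with respect to $\mathrm{Ber}(1/2)$, and let $q(t)=\max\{q:\mathrm{kl}(q)\le t\}$. Suppose $\lambda<\frac12\log2$.

For the message $\psi(i,j)=w_{ij}$, we have $Z_u=\{q:\mathrm{kl}(q)\le\lambda(1-u)\}$. One inclusion is data processing, and a binary symmetric channel gives the other. At a typical node, the mean therefore tends to $1/2$ and the maximum to $q(\lambda)$. The power mean tends to

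$$\max_{1/2\le q\le q(\lambda)}q\,e^{-\mathrm{kl}(q)/(\beta\lambda)},$$

which moves from $1/2$ to $q(\lambda)$ as $\beta$ goes from $0$ to $\infty$. The max cMPGNN is identically $1$.

Under a max readout, pairs with $\mathrm{kl}(q)\le2\lambda$ are admissible. The largest output of the max layer therefore tends to $q(2\lambda)>q(\lambda)$, in agreement with Barg and Forney (2002). Since $q'>0$, the order $1-1/a$ in Theorem 8 is optimal as $a\to1$.

No deterministic function of a node's own position approximates these outputs uniformly over the nodes. Indeed, translating all positions by one uniform vector preserves their joint law and all outputs. Node $1$ and the first node of largest output thus both have uniform positions, while their outputs have different limits. This is why Theorem 7 describes the multiset of outputs.

The next result shows that the expressive power also changes.

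**Theorem 10 (The limit detects cycles).** *There are two models as in Section 2.1 with the following properties.*

*(i) For every $d$, every invariant cMPGNN, with any aggregations, has the same output on both.*

*(ii) There are a four-layer max network with max readout and $\varepsilon>0$ such that, for $n=3^d$, with high probability its output is $1$ on the first model and at most $1-\varepsilon$ on the second.*

*Proof.* Let $H$ be two disjoint $4$-cycles in the first model, and the $8$-cycle in the second. Take four equally likely classes $c\in\mathbb Z_4$, and let $\mu_c$ be uniform on $\{c\}\times V(H)$. The input feature is the class. The weight $w_{ij}$ is the fraction of coordinates at which the two vertices of $H$ are adjacent.

Both graphs are $2$-regular on eight vertices. Seen from any latent position, a random node has a uniform class and an independent weight with law $\mathrm{Bin}(d,1/4)/d$. A layer of a cMPGNN, as the continuous counterpart of a discrete layer, depends only on the current state and the joint law of a neighbor's state and weight. By induction, its output is the same function of the class in both models. This proves (i).

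For (ii), keep the class in the state, start from $z_i^{(0)}=1$, and set

$$z_i^{(l+1)}=\max_{j\ne i}\ \mathbf 1_{c(j)=c(i)+1}\,w_{ij}\,z_j^{(l)}.$$

Then $\max_iz_i^{(4)}$ is the largest product of weights along a four-step walk with consecutive classes. Such a walk is either a $4$-cycle or a path on five distinct nodes.

In the first model, let $\sigma$ be uniform on the $64$ closed four-step walks of $H$, with consecutive classes. For $|U|=1,2,3,4$, the values of $e^{I(U|\emptyset)}$ are $1,4,16,64$, each less than $3^{|U|}$. After rounding $\sigma$ within its support, Lemma 12(b) gives a copy with high probability. The output is then $1$.

In the second model, $H$ has $48$ closed four-step walks. In one coordinate, all four adjacencies hold with probability $3/256$ for a cycle and $1/256$ for a path. There are at most $81^d$ cycles and $243^d$ paths. An output above $1-\varepsilon$ requires all four adjacencies in at least $(1-4\varepsilon)d$ coordinates. By a union bound, this has probability at most $2(243/256)^de^{\rho(\varepsilon)d}$, where $\rho(\varepsilon)\to0$ as $\varepsilon\to0$. This tends to zero for small $\varepsilon$. ∎

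In both models, the weights along any fixed tree are independent with law $\mathrm{Bin}(d,1/4)/d$. So no construction that depends only on the laws of weighted trees can give the limit in Theorem 7.

## 6. Conclusion

When the latent dimension is proportional to $\log n$, stable MPGNNs whose aggregations have limit rules converge to the recursion (5)–(6). This limit treats means and maxima together, and it retains information about cycles that cMPGNNs lose. For mean–max networks, transfer between sizes holds uniformly in the dimension, although convergence to the cMPGNN does not.

We have not treated rates of convergence, unbounded latent coordinates or Bernoulli edges. Attention with logits of order $\log n$ is also outside our framework, because it is not stable.

## Appendix A. Proof of Proposition 4

Every profile $Z$ has *reference lists*, one of each length $N$, that are $o(1)$-close to it. To build them, fix $h$ with $1/h$ an integer. For $u=0,h,\dots,1-h$, take $\lceil N^u\rceil$ copies of each point in a finite $h$-net of $Z_u$. Fill the remaining places with the point $Z_1$. For large $N$, this list is $h$-close to $Z$. Now let $h\to0$ slowly.

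**Lemma 11 (Matching).** *Let $m,m'$ have length $N$ and be $\varepsilon$-close to profiles $Z,Z'$ with a common modulus of continuity $\omega$. If $\varepsilon<1/3$ and $N^\varepsilon\ge2$, then after reordering*

$$\max_j|m_j-m'_j|\le\operatorname{dist}(Z,Z')+2\varepsilon+2\omega(3\varepsilon).$$

*Proof.* Join an entry of $m$ to an entry of $m'$ when their distance satisfies this bound. It suffices to check Hall's condition, on both sides, for sets of size at most $\lceil N/2\rceil$. Indeed, a larger violating set would have at least $\lceil N/2\rceil$ neighbors, and the complement of its neighborhood would be a small violating set on the other side.

Take $N^v\le\lceil N/2\rceil$ entries of $m$, and put $u=\max(v-2\varepsilon,0)$. By (C1) or (C2), one of them is within $\varepsilon$ of $Z_u$.

If $v+\varepsilon\le1$, this entry is within $\varepsilon+\omega(3\varepsilon)+\operatorname{dist}(Z,Z')$ of a point of $Z'_{v+\varepsilon}$. By (C3), it has at least $N^v$ neighbors. Otherwise, it is within the same distance of $Z'_1$. By (C2) at level $1-3\varepsilon$, all but $N^{1-2\varepsilon}\le N/4$ entries of $m'$ are then its neighbors. The other side is symmetric. ∎

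**Part (i).** Apply Lemma 11 and stability to reference lists to get the Lipschitz bound. A list that is $o(1)$-close to $Z^c$ remains so when a point of $Z_0^c$ is added. That point may therefore be counted either in $O$ or in $m^c$.

**Part (ii).** The space of triples $(z,O,Z)$ is separable, and $F$ is bounded on bounded inputs. Extract a subsequence along which $F$ converges on the reference lists of a countable dense family of triples. Lemma 11 and stability extend the convergence to every triple and all lists that are $o(1)$-close to its profile.

**Part (iii).** For the mean, use (C1), and (C2) with $u$ near $1$. For the maximum, use (C1) and (C3). For the order statistic, use (C2) at $u-h$ and (C3) at $u+h$, and let $h\to0$.

For the power mean, $N^{1/p}=e^{1/\beta}$ for large $N$. The lower bound follows from (C3) and the entries of $O$. For the upper bound, take a grid of step $h$. Assign to each entry of $m^c$ the largest grid level $u$ such that it is within $\varepsilon$ of $Z_u^c$. At most $N^{u+h+\varepsilon}$ entries receive level $u$. The number of levels and classes, and the size of $O$, are fixed, so they disappear under the power $1/p$. Let $N\to\infty$, and then $\varepsilon,h\to0$. ∎

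## Appendix B. Proof of Proposition 6

Parts (i)–(iii) are immediate for Rule 1 and are preserved by Rule 2. We first deduce (iv) from (i) and (ii), and then treat Rule 3.

**Dependence on $\tau$.** Let $\sigma$ extend $\tau$, with conditional law $\kappa$ on $\Omega^R$. Given $\tau'$, define

$$\sigma'=(\tau\wedge\tau')\,\kappa+(\tau'-\tau\wedge\tau')\otimes\mu_R.$$

This extends $\tau'$, and $\mathrm{TV}(\sigma,\sigma')\le\mathrm{TV}(\tau,\tau')$. By convexity and nonnegativity of relative entropy,

$$I_{\sigma'}(U|S)\le\int\mathrm{KL}(\kappa_U\|\mu_U)\,\mathrm d(\tau\wedge\tau')\le I_\sigma(U|S).$$

Levels are thus preserved, and the sets (5) are $L_\psi$-Lipschitz in $\tau$.

**Dependence on $u$.** The sets (5) are compact and nonincreasing in $u$. They all contain $z^c=V_\psi(\tau\otimes\mu_c;\bar x,y)$. For $u<v$, dilution by $(1-v)/(1-u)$ turns level $u$ into level $v$. Hence

$$d_H(Z_u^c,Z_v^c)\le L_\psi\frac{v-u}{1-u}.\tag{7}$$

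Next, let $(\sigma,y)$ have level $u$. For nonempty $U\subset R\setminus\{y\}$, the chain rule gives

$$I(U|S\cup\{y\})\le\lambda(|U|+1-u)\le\lambda(2-u)|U|.$$

Dilution over the base $S\cup\{y\}$ by $1/(2-u)$ makes this extension admissible, at a cost of at most $1-u$ in total variation. Also, Pinsker's inequality gives $\mathrm{TV}(\sigma_{S\cup\{y\}},\tau\otimes\mu_c)\le\sqrt{\lambda(1-u)/2}$. By (i) and (ii),

$$d_H(Z_u^c,\{z^c\})\le L_\psi\Big(1-u+\sqrt{\lambda(1-u)/2}\Big).\tag{8}$$

Thus $Z_1^c=\{z^c\}$, and (7) and (8) give a common modulus of continuity.

**Truncation.** Let $(\sigma,y)$ have level $u$. Choose $R_0\subset R$ containing $y$ to minimize $\delta(R_0|S)+\lambda|R_0|/b$. Comparing with $\{y\}$ and using admissibility gives $|R_0|\le b+1$. By minimality and (2),

$$I(U|S\cup R_0)\le\lambda(1+1/b)|U|\qquad(U\subset R\setminus R_0).$$

Dilute over $S\cup R_0$ by $b/(b+1)$. By (i) and (ii), restricting $\sigma$ to $S\cup R_0$ changes $V_\psi$ by at most $L_\psi/b$. The restriction still has level $u$. This proves (iv).

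**Rule 3.** Let $\varphi$ be the term (4). By (iv) for $\psi$, formula (6) is defined. Part (i) follows from (iv) and Proposition 4(i), with boundedness inherited from stability.

For (iii), level $u$ at $\lambda$ implies level $u$ at $\lambda'$, and the converse holds after dilution by $\lambda/\lambda'$. The profiles therefore differ by at most $2L_\psi(1-\lambda/\lambda')$. Apply Proposition 4(i) again.

For (ii), let $\sigma$ be an admissible extension of $\tau$ by $R$. We claim that $Z(\sigma;\bar x)=Z(\tau;\bar x)$. If $\rho$ extends $\sigma$ by $R'$, then (2) gives

$$I(U|S)\le I(U\cap R|S)+I(U\cap R'|S\cup R)\qquad(U\subset R\cup R').$$

So level $u$ over $\sigma$ implies level $u$ over $\tau$.

Conversely, let $(\rho,y)$ have level $u$ over $\tau$. Glue $\rho$ and $\sigma$ conditionally independently over $S$. The result has level $u$ over $\sigma$, and is an admissible extension of $\rho$. By (ii) for $\psi$, it gives the same value as $\rho$. This proves the claim.

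By induction, the only remaining change in (6) is the addition of the messages $V_\psi(\sigma;\bar x,y)$ for $y\in R$. They belong to $Z_0^{c(y)}(\tau;\bar x)$, so they have no effect by Proposition 4(i). ∎

## Appendix C. Proof of Theorem 7

We condition on the classes, and may assume that their frequencies tend to $\pi$.

### C.1 Reduction to a Finite Alphabet

Given $\varepsilon>0$, choose a measurable map $Q:\Omega\to\Omega$ with finite image that changes each function $g$ in the term by at most $\varepsilon$ when applied to its arguments. Definition 5 and Proposition 6 apply equally to bounded measurable $g$. By stability and Proposition 4(i), quantization changes the term, its limit and its profiles by at most $C\varepsilon$.

The limit of the quantized term equals the limit computed on the finite alphabet $Q(\Omega)$. This follows by induction from two facts. First, pushing an extension forward by $Q$ does not increase any $I(U|S)$. Second, an admissible extension of $Q_\#\tau$ lifts to an extension of $\tau$ with the same divergences. To lift it, draw the new cells given the old cells, and then draw each new coordinate independently from its $\mu_c$ conditioned on its cell.

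We may therefore assume that $\Omega$ is finite.

### C.2 Counting Extensions

A *$d$-type* is a configuration whose probabilities are multiples of $1/d$. We only consider configurations supported in the product of the supports of the $\mu_{c(i)}$. For bounded size, there are polynomially many $d$-types, and the divergences are uniformly continuous. Any extension of a $d$-type can be rounded to a $d$-type, with the same base and no larger support, at a cost of $O(1/d)$ in total variation.

We use the conditional type estimate (Csiszár and Körner, 2011, Chapter 2). Let $\sigma$ be a $d$-type on $T\sqcup U$, and fix positions of type $\sigma_T$. Independent new positions complete them to type $\sigma$ with probability between

$$(d+1)^{-|\Omega|^{|T|+|U|}}e^{-dI(U|T)}\qquad\text{and}\qquad e^{-dI(U|T)}.\tag{9}$$

Let $S$ be a set of nodes and let $\sigma$ extend $\tau_S$ by $R$. A *copy* of $\sigma$ is a class-preserving injection of $R$ into the other nodes that realizes the type $\sigma$. Let $N(S,\sigma)$ be the number of copies.

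**Lemma 12.** *Fix $s$ and $\gamma>0$. With high probability, the following hold for all $S$ and all $d$-type extensions $\sigma$ of $\tau_S$ with $|S|+|R|\le s$.*

*(a) $N(S,\sigma)\le\exp\big(d[\delta(R|S)-\min_{U\subset R}\delta(U|S)+\gamma]\big)$.*

*(b) If $\delta(U|S)\ge\gamma$ for every nonempty $U\subset R$, then $N(S,\sigma)\ge\exp\big(d[\delta(R|S)-\gamma]\big)$.*

*(c) Every set $U$ of at most $s$ nodes satisfies $\delta(U|\emptyset)\ge-\gamma$.*

*Proof.* Part (c) follows from (9) and a union bound. For (a) and (b), there are $e^{O(d)}$ choices of $(S,\sigma)$. Fix one and condition on the positions in $S$. All $o(d)$ terms below are uniform.

For (a), put $\Lambda=\max_Ue^{d[\delta(R|S)-\delta(U|S)]}$. Condition further on the positions of at most $ds$ nodes. Classify injections by the set $U\subset R$ mapped into those nodes. By (9) and (2), the conditional expected number of copies is at most

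$$\sum_{U\subset R}(ds)^{|U|}\,n^{|R\setminus U|}\,e^{-dI(R\setminus U|S\cup U)}\le e^{o(d)}\Lambda.\tag{10}$$

Expanding $N(S,\sigma)^d$ and applying (10) successively gives $\mathbb E\,N(S,\sigma)^d\le(e^{o(d)}\Lambda)^d$. By Markov's inequality, (a) fails with probability at most $e^{-\gamma d^2/2}$. This suffices for the union bound.

For (b), we may assume $R\ne\emptyset$, so that $\gamma\le\lambda$. Put $\gamma'=\gamma/(2s)$. Split the nodes outside $S$ into $\lfloor e^{\gamma'd}\rfloor$ blocks, each with $e^{d(\lambda-\gamma')+o(d)}$ nodes of every class. Let $Y$ count the copies within one block. By (9),

$$\mathbb EY=e^{d[\delta(R|S)-\gamma'|R|]+o(d)}.$$

Conditioning on one copy, as in (10), gives

$$\mathbb EY^2\le(\mathbb EY)^2e^{o(d)}\sum_{U\subset R}e^{-d[\delta(U|S)-\gamma'|U|]}\le(\mathbb EY)^2e^{o(d)}.$$

By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $e^{-o(d)}$. The blocks are conditionally independent, so they all fail with probability at most $\exp(-e^{\gamma'd/2})$. A union bound proves (b). ∎

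### C.3 Closed Sets and Their Messages

A set $S$ of nodes is *$(\eta,M)$-closed* if $\delta(U|S)\ge-\eta|U|$ for every set $U$ of at most $M$ other nodes. By Lemma 12(c), the empty set is $(\eta,M)$-closed with high probability, for any fixed $\eta>0$ and $M$.

Call a term $\varphi$ *determined* if it has the following property. For every $\varepsilon>0$ there is $\eta>0$ such that, for every $s$, there is $M$ for which, with high probability,

$$|\varphi(\bar x)-V_\varphi(\tau_S;\bar x)|\le\varepsilon\tag{11}$$

for all $(\eta,M)$-closed $S$ with $|S|\le s$ and all $\bar x$ in $S$. It is essential that $\eta$ does not depend on $s$. Decreasing $\eta$ or increasing $M$ preserves the property.

**Lemma 13.** *Let $\psi$ be a determined term of positive arity. There is $C=C(\psi)$ with the following property. For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that, for every $s$, there is $M$ for which, with high probability,*

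$$\{\!\{\psi(\bar x,y):y\notin S,\ c(y)=c\}\!\}\quad\text{is }C\varepsilon\text{-close to }Z^c(\tau_S;\bar x)$$

*for all $(\eta,M)$-closed $S$ with $|S|\le s$, all $\bar x$ in $S$ and all $c$.*

*Proof.* Choose $\eta\le\lambda\varepsilon/2$ such that $2\eta$ serves in (11) for $\psi$. Put $b=\lceil\lambda/\eta\rceil+2$ and $\gamma=\eta/4$. Given $s$, let $M_0$ serve in (11) for the size $s+b$, and put $M=M_0+b$. We work on that event and on the event of Lemma 12 for $\gamma$ and the size $s+M$. Fix $S$ and $\bar x$ as in the statement.

**Step 1: conditions (C1) and (C2).** Let $y\notin S$. Among sets $R\ni y$ of at most $M$ nodes outside $S$, minimize

$$h(R)=\delta(R|S)+2\eta|R|.$$

Since $S$ is closed, $\eta|R|\le h(R)\le h(\{y\})\le\lambda+2\eta$. Thus $|R|\le b$. Comparing $R$ with $R\cup U$ for $|U|\le M_0$ shows that $S\cup R$ is $(2\eta,M_0)$-closed. Hence $\psi(\bar x,y)$ is within $\varepsilon$ of $V_\psi(\tau_{S\cup R};\bar x,y)$.

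Put $\lambda'=\lambda+2\eta$ and $u(y)=h(R)/\lambda'\in[0,1]$. For every $U\subset R$,

$$I(U|S)\le\lambda'\big(|U|-u(y)\mathbf 1_{y\in U}\big).$$

This follows from $h(U)\ge h(R)$ if $y\in U$, and from the closedness of $S$ otherwise. Dilution by $\lambda/\lambda'$ gives level $u(y)$, at a cost of at most $2\eta/\lambda\le\varepsilon$ in total variation. Therefore

$$\psi(\bar x,y)\text{ is within }(1+L_\psi)\varepsilon\text{ of }Z^{c(y)}_{u(y)}(\tau_S;\bar x).\tag{12}$$

This proves (C1). Moreover,

$$\delta(R|S)-\min_{U\subset R}\delta(U|S)\le\delta(R|S)+\eta|R|\le\lambda'u(y).$$

Apply Lemma 12(a) and sum over the polynomially many types. At most $e^{d(\lambda u+2\eta+2\gamma)}$ nodes have $u(y)\le u$. Since $2\eta+2\gamma\le\frac54\lambda\varepsilon$, this bound and (12) prove (C2).

**Step 2: an extension with many copies.** Let $z\in Z_u^c(\tau_S;\bar x)$. By Proposition 6(iv), there is $(\sigma,y)$ of level $u$, with $c(y)=c$ and $|R|\le b$, whose value is within $(1+L_\psi)\varepsilon$ of $z$. Dilution by $1-\varepsilon$ gives

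$$\delta(U|S)\ge\lambda\varepsilon|U|+(1-\varepsilon)\lambda u\,\mathbf 1_{y\in U}.$$

Round to a $d$-type, still called $\sigma$. For large $d$, its value is within $C\varepsilon$ of $z$, and

$$\delta(U|S)\ge\eta\ \text{ if }U\ne\emptyset,\qquad\delta(U|S)\ge\lambda u-\gamma\ \text{ if }y\in U.\tag{13}$$

By Lemma 12(b), $\sigma$ has at least $e^{d[\delta(R|S)-\gamma]}$ copies.

**Step 3: most copies are closed.** Identify a copy with $R$, and call it bad if $S\cup R$ is not $(2\eta,M_0)$-closed. For a bad copy, some nonempty set $D$ of at most $M_0$ further nodes satisfies

$$\delta(D|S\cup R)<-2\eta|D|.$$

Replace $D$ by a subset that minimizes $\delta(\cdot|S\cup R)$. The inequality still holds. We claim that

$$\delta(U|S)\ge\delta(D|S\cup R)+\eta\qquad\text{for all }U\subset R\cup D.\tag{14}$$

If $U\subset D$, the closedness of $S$ gives $\delta(U|S)\ge-\eta|D|$, which suffices. If $U$ meets $R$, then (2), (13) and the choice of $D$ give

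$$\delta(U|S)\ge\delta(U\cap R|S)+\delta(U\cap D|S\cup R)\ge\eta+\delta(D|S\cup R).$$

Every bad copy thus extends to a copy of a type on $S\cup R\cup D$ that satisfies (14). By (2) and Lemma 12(a), each such type has at most $e^{d[\delta(R|S)-\eta+\gamma]}$ copies. There are polynomially many types, and $\eta=4\gamma$. So at least half of the copies of $\sigma$ are not bad.

**Step 4: condition (C3).** Fix the image of $y$, and apply Lemma 12(a) over the base $S\cup\{y\}$. By (2) and (13), the number of copies with this image is at most

$$\exp\Big(d\big[\delta(R|S)-\min_{U\ni y}\delta(U|S)+\gamma\big]\Big)\le e^{d[\delta(R|S)-\lambda u+2\gamma]}.$$

The copies that are not bad therefore have at least $\frac12e^{d(\lambda u-3\gamma)}$ distinct images of $y$. By (11), each of these nodes sends a message within $\varepsilon$ of $V_\psi(\sigma;\bar x,y)$. This proves (C3), after increasing $C$. ∎

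### C.4 The Induction

We show that every term is determined. Under Rule 1, (11) holds with error zero, and Rule 2 preserves the property.

Let $\varphi$ be the term (4), with $\chi$ and $\psi$ determined. Given a small $\varepsilon$, choose $\eta$ to serve for $\chi$, for $\psi$ and in Lemma 13. Given $s$, choose $M$ in the same way. Fix a finite $\varepsilon$-net, in total variation, of the configurations of size at most $s$. For a closed set $S$, let $\tau$ be a net element within $\varepsilon$ of $\tau_S$, with the same classes.

By Proposition 6, the state $\chi(\bar x)$ and the messages from $S\setminus\bar x$ are within $C\varepsilon$ of the corresponding entries in (6) for $\tau$. By Lemma 13, the remaining messages of class $c$ are $C\varepsilon$-close to $Z^c(\tau;\bar x)$. Use Lemma 11 to match them with a reference list of the same length.

On the reference lists, $F$ converges to $V_\varphi(\tau;\bar x)$. This convergence is uniform because the net is finite. Stability now gives

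$$|\varphi(\bar x)-V_\varphi(\tau_S;\bar x)|\le C'\big(\varepsilon+\omega(C'\varepsilon)\big)+o(1),$$

where $\omega$ is the modulus from Proposition 6(iv). Neither $C'$ nor $\omega$ depends on $s$. Hence $\varphi$ is determined.

The invariant case of the theorem is (11) with $S=\emptyset$. The equivariant case is Lemma 13 with $S=\emptyset$. Its last assertion follows from (C2) and (8). ∎

## Appendix D. Proof of Theorem 8

Take a sequence $(n,n',d)$ that attains the upper limit. Pass to a subsequence on which $(\log n)/d\to\lambda\in[0,\infty]$. Terms are bounded, so it suffices to bound the difference in probability.

**The case $0<\lambda<\infty$.** We may assume that $(\log n')/d\to\lambda'\in[\lambda,a\lambda]$. Theorem 7 and Proposition 6(iii) give the bound $L_\varphi(1-1/a)$, and $L_\varphi$ does not depend on $\lambda$.

**The case $\lambda=0$.** By Hoeffding's inequality and a union bound, all averages in Rule 1 are uniformly within $o(1)$ of their expectations given the classes, in both graphs. These expectations depend only on the classes and the equality pattern of the tuple. The class frequencies tend to $\pi$. By induction, every mean–max term is uniformly within $o(1)$ of a fixed function of the classes and the equality pattern. The difference tends to zero.

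**The case $\lambda=\infty$.** Quantize as in Section C.1. The error is arbitrarily small, uniformly in $n$ and $d$. The latent law $P=\sum_c\pi_c\mu_c^{\otimes d}$ now has $n^{o(1)}$ atoms, each of mass at least $n^{-o(1)}$. By Chernoff's bound, in both graphs every atom occurs $1+o(1)$ times its expected number, uniformly over the atoms. By induction, every mean–max term is uniformly within $o(1)$ of the term obtained by integrating against $P$ and maximizing over its support. This continuous counterpart does not depend on the number of nodes, so the difference tends to zero. ∎
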